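\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\textbf{Irreversible Investment under Two L\'evy Shocks:\\ the Optimal Boundary and the Oscillating Process it Generates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We solve an irreversible investment problem with two independent L\'evy shocks. Demand $X$ evolves in time, while effective capacity $Y$, which drifts to $+\infty$, evolves only when the firm invests. For a monotone, possibly non-separable, marginal profit satisfying Inada-type and integrability conditions, the optimal boundary is the root of a scalar equation containing one Wiener-Hopf factor of each shock. When the boundary is affine, the signed distance to it moves as one L\'evy process below zero and as another above zero. Existence and uniqueness for the corresponding stochastic differential equation were left open by Noba and Yano, already for spectrally negative processes. Assuming only that the lower process enters $(0,\infty)$ immediately, we prove uniqueness in law, compute the resolvent and give a necessary and sufficient condition for weak existence. Finally, let the lower and upper processes $X$ and $-Y$ be strictly stable with a common index $\alpha\in(1,2)$. We show that a strong solution with a nonzero starting point exists if and only if
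$$\PP(X_1>0)+\PP(Y_1>0)\le\max\{1/\alpha,\ 2\,\PP(X_1+Y_1>0)\}.$$

\textbf{Key words}: irreversible investment, free-boundary, L\'evy process, Wiener-Hopf factorization, two-parameter control, refracted process, pathwise uniqueness.
\smallskip

\textbf{MSC2020 subject classification}: 93E20, 60G51, 60H10, 60G52, 91B70.
\smallskip

\textbf{JEL classification}: C61, D25, E22.

\section{Introduction}

A firm that expands irreversibly faces two kinds of uncertainty. Market conditions are learned by waiting, whereas the productivity of a new site or technique is learned only by investing in it. The distinction is classical in economics (see \cite{Pindyck} and \cite{Zeira}), and \cite{Ekstrom} is a recent singular control model in which investment affects learning.

For a single L\'evy shock of the first kind the theory is explicit. Following work on separable profits in \cite{Boy} and \cite{RiedelSu}, Ferrari and Salminen \cite{FS} showed that, for shocks that hit points, the optimal investment boundary $b$ solves
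\begin{equation}\label{FS}
\EE\big\{\pi_c(e^{u+I},b(u))\big\}=r .
\end{equation}
Here $\pi_c$ is the marginal profit, $r$ is the discount rate and $I$ is the infimum of the shock up to an exponential time. With two shocks evolving in time one obtains instead a nonlinear integral equation, even for diffusions (cf.\ \cite{DFF}).

In this paper there is one L\'evy shock of each kind. Demand $X$ runs with time and effective capacity $Y$ runs with cumulative investment. We prove that the boundary still solves a scalar equation (Theorem \ref{thmA}). If $Y$ drifts to $+\infty$ and the marginal profit $f$ satisfies the monotonicity and integrability conditions given there, the equation is
$$\EE\big\{f(u+I,\,b(u)+J)\big\}=r,$$
where $J$ is the overall infimum of $Y$. The problem can be read as a two-armed bandit with a non-separable reward, and we borrow the two-parameter formulation and the follow-the-leader construction from Mandelbaum \cite{Mandelbaum}. The closest explicit results known to us concern L\'evy bandits with separable rewards \cite{KM}, switching between two Brownian motions \cite{MSV}, and a Bayesian bandit whose threshold is expressed by ladder variables \cite{Keener}.

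A boundary describes an optimal feedback only if the feedback equation can be solved. In \cite{FS} the controlled process is a reflection and no difficulty arises. Here, when $b$ is affine, the rule `wait below the boundary, invest above it' leads to
\begin{equation}\label{SDE}
Z_s=z+\int_0^s\one_{\{Z_{u-}<0\}}\,dX_u-\int_0^s\one_{\{Z_{u-}\ge0\}}\,dY_u ,
\end{equation}
with $X$ and $Y$ independent. This is the continuous-time version of Kemperman's oscillating random walk \cite{Kemperman}. If the two regimes differ only by a drift, its law is that of the refracted process of Kyprianou and Loeffen \cite{KL}, which is optimal in bounded-rate control problems (see \cite{NPY}). Noba and Yano \cite{NY} posed \eqref{SDE} for two different spectrally negative processes and built a candidate by excursion theory. They left existence open when the upper process has unbounded variation, and uniqueness open beyond compound Poisson processes with drift.

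Theorem \ref{thmB} settles both questions in the weak sense. It allows jumps in both directions and requires only that $X$ enter $(0,\infty)$ immediately. Uniqueness in law then always holds, and a solution exists unless $Y$ creeps upwards and $X$ does not enter $(-\infty,0)$ immediately. The solution is obtained by running along the graph of the investment plan of Theorem \ref{thmA}.

Strong solvability is more delicate. For two independent Brownian motions it holds by results of Prokaj \cite{Prokaj} and Le Jan and Raimond \cite{LR}. For strictly stable processes with a common index in $(1,2)$, and $z\neq0$, we find that it may hold or fail, and Theorem \ref{thmC} locates the transition exactly. For instance, if both regimes are spectrally negative and stable with such an index, a strong solution exists precisely when the jumps are at least as intense below the boundary as above it. We do not treat strong solvability for other L\'evy processes.

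Section \ref{problem} formulates the investment problem and Section \ref{equation} derives the equation for its boundary. Section \ref{process} deals with weak solutions of \eqref{SDE}, and Section \ref{stable} with stable shocks.

\section{The Optimal Investment Problem}\label{problem}

\subsection{Setting and Basic Assumptions}

Let $X=\{X_t,t\ge0\}$ and $Y=\{Y_c,c\ge0\}$ be independent real L\'evy processes starting from zero. Their characteristic exponents are $\Psi_X$ and $\Psi_Y$, so that $\EE e^{i\xi X_t}=e^{-t\Psi_X(\xi)}$. Fix a discount rate $r>0$, let $T_r$ be an independent exponential time with parameter $r$, and put
$$M_t:=\sup_{s\le t}X_s,\qquad N_c:=\sup_{e\le c}Y_e,\qquad I:=\inf_{t\le T_r}X_t,\qquad J:=\inf_{c\ge0}Y_c .$$
We write $(\mathcal F_{t,c})$ for the completed, right-continuous two-parameter filtration generated by $\{X_s,s\le t\}$ and $\{Y_e,e\le c\}$.

The units of capital are labelled by $c\ge0$ and are installed in this order, at unit price. Once installed, unit $c$ earns at the rate $f(x+X_t,y+Y_c)$. The firm observes $Y$ only over the units it has installed. Accordingly, an investment plan is a nondecreasing, left-continuous process $\nu$ with $\nu_0=0$ and $\{\nu_t\le c\}\in\mathcal F_{t,c}$ for all $t,c$. It is admissible if its cost
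$$\EE\int_0^\infty e^{-rt}d\nu_t=\EE\int_0^\infty re^{-rt}\nu_t\,dt$$
is finite. The firm maximizes, over admissible plans, the net profit
\begin{equation}\label{payoff}
\mathcal J_{x,y}(\nu):=\EE\bigg\{\int_0^\infty e^{-rt}\int_0^{\nu_t}f(x+X_t,y+Y_c)\,dc\,dt-\int_0^\infty e^{-rt}d\nu_t\bigg\}.
\end{equation}
The supremum is denoted by $V(x,y)\in[0,\infty]$. The following assumption is in force in Sections \ref{problem} and \ref{equation} only.

\begin{assumption}\label{ass}\hfill
\begin{enumerate}
\item $Y_c\to+\infty$ a.s.\ as $c\to\infty$.
\item $f:\RR^2\to[0,\infty)$ is continuous, nondecreasing in its first variable and strictly decreasing in its second. For every $u$, $f(u,-\infty)=\infty$ and $f(u,+\infty)=\kappa$, where $\kappa<r$.
\item $\EE f(u,v+J)<\infty$ for all $u,v\in\RR$.
\end{enumerate}
\end{assumption}

The first condition implies that $\tau_\ell:=\inf\{c:Y_c>\ell\}$ has finite mean, by the corresponding classical fact for the random walk $(Y_n)$. By subadditivity, $\EE\tau_\ell\le C(1+\ell^+)$.

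\subsection{Two Inequalities from the Wiener-Hopf Factorization}

We use the Wiener-Hopf factorization in the following form (see \cite{Bertoin}, Chapter VI). For any L\'evy process $X$, the variables $M_{T_r}$ and $X_{T_r}-M_{T_r}$ are independent, and the latter is distributed as $I$. Moreover, $\lambda\mapsto1/\EE e^{\lambda I}$ is the Laplace exponent of a killed subordinator. In particular it is $O(1+|\lambda|)$ on $\{\operatorname{Re}\lambda\ge0\}$.

For a Borel function $\varphi\ge0$ let $\varphi^X(m):=\EE\varphi(m+I)$ and $\varphi^Y(m):=\EE\varphi(m+J)$.

\begin{lemma}\label{WH}
For Borel functions $\varphi,\psi\ge0$,
\begin{align}
\EE\int_0^\infty e^{-rt}\psi(M_t)\varphi(X_t)\,dt&=\EE\int_0^\infty e^{-rt}\psi(M_t)\varphi^X(M_t)\,dt,\label{idX}\\
\EE\int_0^\infty \psi(N_c)\varphi(Y_c)\,dc&=\EE\int_0^\infty \psi(N_c)\varphi^Y(N_c)\,dc.\label{idY}
\end{align}
If $\varphi$ is nondecreasing and $\sigma$ is a stopping time of $X$, then
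\begin{equation}\label{inX}
\EE\int_\sigma^\infty e^{-rt}\varphi(X_t)\,dt\le\EE\int_\sigma^\infty e^{-rt}\varphi^X(M_t)\,dt .
\end{equation}
If $\varphi$ is nonincreasing, $\varphi^Y(0)<\infty$, and $\tau$ is a stopping time of $Y$, then
\begin{equation}\label{inY}
\EE\int_0^\tau\varphi(Y_c)\,dc\le\EE\int_0^\tau\varphi^Y(N_c)\,dc .
\end{equation}
\end{lemma}

\begin{proof}
Identity \eqref{idX} restates the factorization. Applied to $Y$ at a rate $q>0$, the factorization gives, for Borel sets $F$ and $G$,
$$\EE\int_0^\infty e^{-qc}\one_{\{N_c\in F,\,Y_c-N_c\in G\}}dc=\PP\Big(\inf_{c\le T_q}Y_c\in G\Big)\,\EE\int_0^\infty e^{-qc}\one_{\{N_c\in F\}}dc .$$
Take $F$ bounded and let $q\downarrow0$. The integrals stay bounded because $\EE\tau_\ell<\infty$, and the infimum equals $J$ with probability tending to one. This proves \eqref{idY}.

By the strong Markov property and \eqref{idX}, the left-hand side of \eqref{inX} equals
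$$\EE\int_\sigma^\infty e^{-rt}\varphi^X\Big(\sup_{\sigma\le s\le t}X_s\Big)dt .$$
Since $\varphi^X$ is nondecreasing, \eqref{inX} follows. Similarly, applying \eqref{idY} after $\tau$ on $\{\tau<\tau_\ell\}$, with $\psi$ the indicator of a half-line, gives
$$\EE\int_{\tau\wedge\tau_\ell}^{\tau_\ell}\varphi(Y_c)\,dc=\EE\int_{\tau\wedge\tau_\ell}^{\tau_\ell}\varphi^Y\Big(\sup_{\tau\le e\le c}Y_e\Big)dc\ge\EE\int_{\tau\wedge\tau_\ell}^{\tau_\ell}\varphi^Y(N_c)\,dc .$$
For $\tau=0$ this is an equality between numbers not exceeding $\varphi^Y(0)\EE\tau_\ell$. Subtracting and letting $\ell\uparrow\infty$ yields \eqref{inY}.
\end{proof}

\begin{remark}\label{qlc}
For any L\'evy process $Y$ and a fixed level $\ell$, let $\tau:=\inf\{c:N_c\ge\ell\}$. Quasi-left-continuity, applied to $\tau_{\ell-1/n}\uparrow\tau$, gives $Y_\tau\ge\ell$ a.s.\ on $\{\tau<\infty\}$. Suppose that $0$ is regular for $(0,\infty)$, that is, $Y$ enters $(0,\infty)$ immediately. Then it follows that $N$ a.s.\ spends no time at $\ell$, so that $N_{T_r}$ has no atoms.
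\end{remark}

\section{The Equation for the Optimal Investment Boundary}\label{equation}

Define $\Phi(u,v):=\EE f(u+I,v+J)$. It is finite by Assumption \ref{ass}, since $I\le0$.

\begin{theorem}\label{thmA}
Let Assumption \ref{ass} hold. For every $u\in\RR$ the equation
\begin{equation}\label{boundary}
\EE\big\{f(u+I,\,b(u)+J)\big\}=r
\end{equation}
has a unique solution $b(u)$, and $b$ is nondecreasing and continuous. If $\EE\, b(x+M_{T_r})^+<\infty$, then
\begin{equation}\label{plan}
\nu^*_t:=\inf\{c\ge0:\ y+N_c\ge b(x+M_{t-})\},\quad t>0,\qquad\nu^*_0:=0,
\end{equation}
is admissible and optimal, and
\begin{equation}\label{value}
V(x,y)=\EE\int_0^\infty\!\!\int_0^\infty e^{-rt}\big(\Phi(x+M_t,y+N_c)-r\big)^+dc\,dt .
\end{equation}
If in addition $V(x,y)<\infty$ and $0$ is regular for $(0,\infty)$ for $Y$, then $\nu^*$ is the only optimal plan.
\end{theorem}

\begin{proof}
\emph{Step 1.} By monotone and dominated convergence, $\Phi$ has all the properties required of $f$ in Assumption \ref{ass}.2. Hence $b(u)$ exists, is unique and is nondecreasing in $u$. For $\varepsilon>0$ the inequalities
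$$\Phi(u',b(u)-\varepsilon)>r>\Phi(u',b(u)+\varepsilon)$$
hold at $u'=u$, and therefore for $u'$ near $u$. Thus $b$ is continuous.
\medskip

\noindent\emph{Step 2.} Let $\nu$ be admissible, and let $\sigma_c:=\inf\{t:\nu_t>c\}$ be the date at which unit $c$ is installed. Conditionally on $Y$, $\sigma_c$ is a stopping time of $X$. Conditionally on $X$, $\nu_t$ is a stopping time of $Y$. Put $g(u,v):=\EE f(u+I,v)$. Using \eqref{inX} for each $c$, then Tonelli's theorem, and then \eqref{inY} for each $t$, we bound the revenue of $\nu$:
\begin{align*}
\EE\int_0^\infty\!\!\int_{\sigma_c}^\infty e^{-rt}f(x+X_t,y+Y_c)\,dt\,dc
&\le\EE\int_0^\infty e^{-rt}\int_0^{\nu_t}g(x+M_t,y+Y_c)\,dc\,dt\\
&\le\EE\int_0^\infty e^{-rt}\int_0^{\nu_t}\Phi(x+M_t,y+N_c)\,dc\,dt .
\end{align*}
Subtracting the finite cost gives
\begin{equation}\label{upper}
\mathcal J_{x,y}(\nu)\le\EE\int_0^\infty e^{-rt}\int_0^{\nu_t}\big(\Phi(x+M_t,y+N_c)-r\big)\,dc\,dt ,
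\end{equation}
which is at most the right-hand side of \eqref{value}.
\medskip

\noindent\emph{Step 3.} The process $\nu^*$ is nondecreasing and left-continuous, and for $t>0$
$$\{\nu_t^*>c\}=\{\Phi(x+M_{t-},y+N_c)>r\}\in\mathcal F_{t,c}.$$
It is admissible because $\EE\tau_\ell\le C(1+\ell^+)$. Outside countably many $t$, the indicator of this event is a function of $(M_t,N_c)$. By \eqref{idX} and \eqref{idY}, both inequalities in the revenue bound are therefore equalities for $\nu^*$. So $\mathcal J_{x,y}(\nu^*)$ equals the right-hand side of \eqref{value}.

Under the last two hypotheses of the theorem, Remark \ref{qlc} shows that $\Phi(x+M_t,y+N_c)\ne r$ for almost every $(\omega,t,c)$. By \eqref{upper}, an optimal plan must then satisfy $\one_{\{\nu_t>c\}}=\one_{\{\nu^*_t>c\}}$ almost everywhere. Left-continuity gives $\nu=\nu^*$.
\end{proof}

\begin{remark}
Take $Y_c=c$ and $f(u,v)=\pi_c(e^u,v)$ for $v\ge y>0$; the values of $f$ for $v<y$ do not enter \eqref{payoff}. Then $J=0$, and we recover the problem of \cite{FS} and equation \eqref{FS}. In general the two shocks act in opposite directions: $I$ lowers the boundary and $J$ raises it.
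\end{remark}

\begin{remark}\label{examples}
For the Cobb-Douglas form $f(u,v)=e^{pu-qv}$, with $p,q>0$ and $\EE e^{-qJ}<\infty$, equation \eqref{boundary} gives
$$q\,b(u)=pu+\log\big(\EE e^{pI}\,\EE e^{-qJ}/r\big).$$
For the CES form $f(u,v)=\kappa(1+\beta e^{\gamma(u-v)})^{(1-\gamma)/\gamma}$, with $0<\kappa<r$, $\beta>0$, $\gamma\in(0,1)$ and $\EE e^{-(1-\gamma)J}<\infty$, it gives $b(u)=u+b(0)$. In both cases $b$ is affine, and $\nu^*$ is admissible if $\EE X_1^+<\infty$.
\end{remark}

\section{The Optimally Controlled Process}\label{process}

Suppose that $b$ is affine with positive slope. Absorb the slope into $X$ and put $z:=b(x)-y$. Then $\nu_t^*=C_{t-}$, where
$$C_t:=\inf\{c\ge0:N_c\ge z+M_t\}\in[0,\infty].$$
We run along the completed graph of $C$ with the parameter $s=t+c$, and record the signed distance to the boundary:
\begin{equation}\label{timechange}
A_s:=\inf\{t\ge0:t+C_t>s\},\qquad B_s:=s-A_s,\qquad Z_s:=z+X_{A_s}-Y_{B_s}.
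\end{equation}
Both $A$ and $B$ are nondecreasing and $1$-Lipschitz. These definitions make sense for arbitrary independent L\'evy processes $X$ and $Y$, and from now on Assumption \ref{ass} is dropped.

A \emph{weak solution} of \eqref{SDE} is an adapted c\`adl\`ag process satisfying the equation on some filtered space, on which the driving pair is a L\'evy process with the law of $(X,Y)$ relative to the filtration. It is \emph{strong} if it is adapted to the augmented filtration of the driving pair.

It is convenient to let the regimes mix at zero. A \emph{relaxed solution} is an adapted c\`adl\`ag process $Z$, together with a progressive $[0,1]$-valued process $a$, such that $a_s=1$ on $\{Z_s>0\}$ and $a_s=0$ on $\{Z_s<0\}$ almost everywhere, and
\begin{equation}\label{MP}
e^{i\xi Z_s}+\int_0^se^{i\xi Z_u}\big[(1-a_u)\Psi_X(\xi)+a_u\Psi_Y(-\xi)\big]du
\end{equation}
is a martingale for every $\xi\in\RR$. By It\^o's formula, a weak solution is a relaxed solution with $a=\one_{\{Z\ge0\}}$. The occupation measures of the two regimes are
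$$\mu_X:=\EE\int_0^\infty re^{-rs}(1-a_s)\,\delta_{Z_s}\,ds,\qquad\mu_Y:=\EE\int_0^\infty re^{-rs}a_s\,\delta_{Z_s}\,ds .$$
Let $\overline X,\underline X,\overline Y,\underline Y$ be distributed as the suprema and infima of $X$ and $Y$ over $[0,T_r]$. We take them independent of each other and of $Z_0$.

\begin{theorem}\label{thmB}
Let $X$ and $Y$ be independent L\'evy processes, and let $0$ be regular for $(0,\infty)$ for $X$.
\begin{enumerate}
\item For every $z$, the process \eqref{timechange} is a relaxed solution. All relaxed solutions starting from $z$ have the same law $\PP_z$, and they are strong Markov in their underlying filtration.
\item With $S:=Z_0+\overline X-\overline Y$, every relaxed solution satisfies, for $r>0$ and $\lambda\ge0$,
\begin{equation}\label{resolvent}
\begin{aligned}
\int e^{-\lambda v}\mu_Y(dv)&=\frac{\EE e^{\lambda\underline Y}}{\EE e^{-\lambda\overline X}}\ \EE\{e^{-\lambda S};S>0\},\\
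\int e^{\lambda v}\mu_X(dv)&=\frac{\EE e^{\lambda\underline X}}{\EE e^{-\lambda\overline Y}}\ \EE\{e^{\lambda S};S<0\}.
\end{aligned}
\end{equation}
\item Equation \eqref{SDE} has a weak solution if and only if $0$ is regular for $(-\infty,0)$ for $X$, or $Y$ does not creep upwards. The solution is then unique in law.
\end{enumerate}
\end{theorem}

Recall that $Y$ creeps upwards if $\PP(\tau_\ell<\infty,Y_{\tau_\ell}=\ell)>0$ for some $\ell>0$, in which case this holds for all $\ell>0$ (\cite{Bertoin}, Theorem VI.19).

\begin{proof}
\emph{Step 1: the construction.} For $t+c\ge s$, with $C_{u-}:=0$ for $u\le0$,
$$\{A_s\le t,\ B_s\le c\}=\{C_{t+}\ge s-t\}\cap\{C_{(s-c)-}\le c\}\in\mathcal F_{t,c}.$$
For $t+c<s$ the event on the left is empty. Thus $(A_s,B_s)$ is an increasing family of bounded stopping points. We use the optional sampling theorem for right-continuous two-parameter martingales (\cite{EK}, Section 2.8). It shows that
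$$\exp\big(i\xi(X_{A_s}-Y_{B_s})+A_s\Psi_X(\xi)+B_s\Psi_Y(-\xi)\big)$$
is a martingale in the filtration $(\mathcal F_{A_s,B_s})$. Integration by parts gives \eqref{MP} with $a:=dB/ds$.

Let $\sigma_c:=\inf\{t:z+M_t>N_c\}$, which is the inverse of $C$. For Borel $\varphi\ge0$, a change of variables gives
\begin{equation}\label{cv}
\begin{aligned}
\int_0^\infty\varphi(Z_s)\,dA_s&=\int_0^\infty\varphi(z+X_t-Y_{C_t})\one_{\{C_t<\infty\}}dt,\\
\int_0^\infty\varphi(Z_s)\,dB_s&=\int_0^\infty\varphi(z+X_{\sigma_c}-Y_c)\one_{\{\sigma_c<\infty\}}dc .
\end{aligned}
\end{equation}
By Remark \ref{qlc} and independence, $Y_{C_t}\ge z+M_t\ge z+X_t$ a.s.\ for each $t$. By right-continuity, $z+X_{\sigma_c}\ge N_c\ge Y_c$. Hence $Z\le0$ holds $dA$-a.e.\ and $Z\ge0$ holds $dB$-a.e., and $Z$ is a relaxed solution.
\medskip

\noindent\emph{Step 2: the resolvent.} Take any relaxed solution, with any initial law. By \eqref{MP}, the Fourier transforms of its occupation measures satisfy
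$$\big(1+\Psi_X(\xi)/r\big)\hat\mu_X(\xi)+\big(1+\Psi_Y(-\xi)/r\big)\hat\mu_Y(\xi)=\EE e^{i\xi Z_0}.$$
Multiply by $\EE e^{i\xi\overline X}\,\EE e^{-i\xi\overline Y}$ and use the factorizations of $X$ and $Y$. Since $S$ has no atoms by Remark \ref{qlc}, we obtain
\begin{equation}\label{split}
\hat\mu_Y(\xi)\frac{\EE e^{i\xi\overline X}}{\EE e^{-i\xi\underline Y}}-\EE\{e^{i\xi S};S>0\}
=\EE\{e^{i\xi S};S<0\}-\hat\mu_X(\xi)\frac{\EE e^{-i\xi\overline Y}}{\EE e^{i\xi\underline X}} .
\end{equation}
The measure $\mu_Y$ is carried by $[0,\infty)$, and $\mu_X$ by $(-\infty,0]$. So the left-hand side extends analytically to the upper half-plane and the right-hand side to the lower one. Both extensions are continuous up to the real line and are $O(1+|\xi|)$. By the theorems of Morera and Liouville they are restrictions of one affine function $F$.

Since $\EE e^{-\lambda\overline X}\to0$, we have $F(i\lambda)=o(\lambda)$ as $\lambda\to\infty$, so $F$ is constant. At $\xi=i\lambda$ the first term on the left of \eqref{split} is nonnegative and the second tends to zero. Hence $F\ge0$. The right-hand side at $\xi=-i\lambda$ gives $F\le0$ in the same way. Thus $F=0$, which is \eqref{resolvent}.
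\medskip

\noindent\emph{Step 3: uniqueness.} Let $P_s(z,\cdot)$ be the law at time $s$ of the process \eqref{timechange}. Formula \eqref{resolvent} holds for every $r$ and is linear in the law of $Z_0$. By Laplace inversion and right-continuity, any relaxed solution therefore satisfies $\PP(Z_s\in\cdot)=\EE P_s(Z_0,\cdot)$. Now let $\sigma$ be a finite stopping time, and let $\Gamma$ be an event of positive probability known at time $\sigma$. Under $\PP(\cdot\,|\,\Gamma)$ the process $Z_{\sigma+\cdot}$ is again a relaxed solution. Hence $Z$ is strong Markov with transition function $P_s$, and this determines its law.
\medskip

\noindent\emph{Step 4: weak solutions.} A weak solution has $\mu_X(\{0\})=0$. By \eqref{resolvent}, the same is then true of \eqref{timechange}.

Conversely, suppose that $\mu_X(\{0\})=0$ for \eqref{timechange}, so that $dA_s=\one_{\{Z_{s-}<0\}}ds$. Add independent copies $Y'$ of $Y$ and $X'$ of $X$ to the first and second parameter of the filtration, respectively. Apply optional sampling to the exponential martingales of all four processes. It shows that $(X_A,Y'_A,X'_B,Y_B)$ is a semimartingale whose characteristics are the L\'evy triplets integrated against $dA$ and $dB$ (cf.\ \cite{JS}, Theorem II.2.42). Since $A_s+B_s=s$, the pair
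$$\widetilde X:=X_A+X'_B,\qquad\widetilde Y:=Y'_A+Y_B$$
is a L\'evy process with the law of $(X,Y)$. A bounded predictable integrand that vanishes $dA$-a.e.\ has zero integral against $X_A$ and $Y'_A$, and likewise for $B$. Therefore
$$\int\one_{\{Z_-<0\}}d\widetilde X=X_A,\qquad\int\one_{\{Z_-\ge0\}}d\widetilde Y=Y_B,$$
and $Z$ solves \eqref{SDE} driven by $(\widetilde X,\widetilde Y)$.

It remains to decide when $\mu_X(\{0\})=0$. By \eqref{cv} and the inequalities following it, this happens exactly when
$$\PP\big(X_{T_r}=M_{T_r},\ C_{T_r}<\infty,\ Y_{C_{T_r}}=z+M_{T_r}\big)=0 .$$
For all but countably many $\ell$, the time $\inf\{c:N_c\ge\ell\}$ equals $\tau_\ell$ a.s. As $M_{T_r}$ has no atoms, the factorization turns the last probability into
$$\PP(\underline X=0)\int_{(0,\infty)}\PP(\tau_\ell<\infty,Y_{\tau_\ell}=\ell)\,\PP(z+\overline X\in d\ell).$$
The first factor vanishes exactly when $0$ is regular for $(-\infty,0)$ for $X$. Since $\overline X$ is unbounded, the second vanishes exactly when $Y$ does not creep upwards.
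\end{proof}

For a process of unbounded variation, $0$ is regular for both half-lines. For a spectrally negative process with non-monotone paths, $0$ is always regular for $(0,\infty)$, and it is regular for $(-\infty,0)$ exactly when the variation is unbounded. Such a process creeps downwards exactly when it has a Gaussian part (see \cite{Bertoin}, Chapters VI and VII). This gives the following answer to the question in \cite{NY}.

\begin{corollary}
If $X$ has unbounded variation, then \eqref{SDE} has a weak solution, unique in law, for every $Y$. If $X$ and $-Y$ are spectrally negative with non-monotone paths, then uniqueness in law holds, and a weak solution exists if and only if $X$ has unbounded variation or $Y$ has no Gaussian part.
\end{corollary}

The use of Wiener-Hopf factors for oscillating random walks goes back to \cite{Kemperman}. In continuous time the crossings of zero may accumulate, and the sign argument in Step 2 excludes any freedom in how the process continues from there.

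\section{Explicit Results for Stable Shocks}\label{stable}

The process \eqref{timechange} is a function of the two shocks, each read on its own clock. We now ask whether it is also a function of the processes driving \eqref{SDE}. Throughout this section $X$ and $Y$ are independent, nonzero, strictly stable processes with a common index $\alpha\in(1,2)$. Their scales and skewnesses are arbitrary. Put
$$\rho_X:=\PP(X_1>0),\qquad\rho_Y:=\PP(Y_1>0),\qquad\rho_{X+Y}:=\PP(X_1+Y_1>0).$$
These numbers lie in $[1-1/\alpha,1/\alpha]$. By Theorem \ref{thmB}, a weak solution exists and is unique in law.

\begin{theorem}\label{thmC}
Let $z\ne0$. If
\begin{equation}\label{criterion}
\rho_X+\rho_Y\le\max\{1/\alpha,\ 2\rho_{X+Y}\},
\end{equation}
then pathwise uniqueness holds for \eqref{SDE} and a strong solution exists. Otherwise there is no strong solution and pathwise uniqueness fails. When $\rho_X+\rho_Y>1/\alpha$, the same statements hold for $z=0$.
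\end{theorem}

By the Yamada-Watanabe theorem (see \cite{Kurtz}), weak existence and pathwise uniqueness imply strong existence. Theorem \ref{thmC} therefore follows from Propositions \ref{yes} and \ref{no} below. Both compare the time one solution spends near zero with the time two solutions spend on opposite sides of zero. The relevant exponent is
$$\theta:=\alpha(\rho_X+\rho_Y)-1\le1 .$$
Its sign also appears in recurrence criteria for oscillating processes (cf.\ \cite{Bottcher} and \cite{RF}). Below, $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Preliminary Estimates}

Every solution $Z$ is a martingale. By the Burkholder-Davis-Gundy inequality, for $1\le q<\alpha$,
\begin{equation}\label{BDG}
\EE_z\sup_{s\le t}|Z_s-z|^q\le Ct^{q/\alpha}.
\end{equation}
By uniqueness in law, $(\varepsilon Z_{s/\varepsilon^\alpha})$ has the law $\PP_{\varepsilon z}$ under $\PP_z$. The strong Markov property in Theorem \ref{thmB} lets us use \eqref{BDG} and the next lemma conditionally at stopping times. We measure the time spent near zero by means of
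$$h_\lambda(v):=\lambda^{\alpha-\theta}e^{-\lambda v}\one_{\{v\ge0\}} .$$

\begin{lemma}\label{occ}
If $\theta\le0$ and $z\ne0$, then $\PP_z$-a.s.\ $Z$ never vanishes. If $\theta>0$, there are $K\ge1$ and $c,C>0$ such that, for all $\varepsilon>0$ and $\lambda\ge1/\varepsilon$,
\begin{align}
\EE_z\int_0^th_\lambda(Z_s)\,ds&\le Ct\varepsilon^{\theta-\alpha},&&z\in\RR,\ t\ge\varepsilon^\alpha,\label{up}\\
\EE_z\int_0^{K\varepsilon^\alpha}h_\lambda(Z_s)\,ds&\ge c\varepsilon^\theta,&&|z|\le\varepsilon,\label{low}\\
\EE_z\int_0^{K\varepsilon^\alpha}\one_{\{Z_s\in H\}}\,ds&\ge c\varepsilon^\alpha,&&|z|\le\varepsilon,\label{sides}
\end{align}
where $H$ is either $[0,\infty)$ or $(-\infty,0)$.
\end{lemma}

\begin{proof}
Take $r=1$. We use two known facts. The first is that $\PP(M_1\le v)\sim cv^{\alpha\rho_X}$ as $v\downarrow0$ (\cite{Bertoin}, Proposition VIII.2). By scaling and dominated convergence, the same holds for $\overline X$ with another constant. The second is that $\overline X$ is a mixture of exponential laws, because the L\'evy density is completely monotone on each half-line (\cite{Rogers}; see also \cite{Kwasnicki}).

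Hence $\overline X$ has a positive, continuous, decreasing density $q_X$, with $q_X(v)\asymp v^{\alpha\rho_X-1}$ on $(0,1]$. Also $\EE e^{-\lambda\overline X}\asymp\lambda^{-\alpha\rho_X}$ for $\lambda\ge1$. The same facts apply to $Y$ and $-Y$; in particular $\EE e^{\lambda\underline Y}\asymp\lambda^{-\alpha(1-\rho_Y)}$. The density of $\overline X-\overline Y$ is
$$p(w)=\int_0^\infty q_X(v+w^+)\,q_Y(v+w^-)\,dv .$$
It is positive, it is finite for $w\ne0$, and it increases to $p(0)$ as $w\to0$ from either side. Moreover, $p(0)<\infty$ if and only if $\theta>0$. Formula \eqref{resolvent} gives, uniformly in $z\in\RR$ and $\lambda\ge1$,
$$u_\lambda(z):=\EE_z\int_0^\infty e^{-s}h_\lambda(Z_s)\,ds\asymp\int_0^\infty\lambda e^{-\lambda w}p(w-z)\,dw .$$

Let $\theta\le0$ and $z\ne0$. For $\eta<1$, let $\zeta_\eta$ be the first time that $|Z|\le\eta$. For $\lambda\ge1/\eta$ the strong Markov property gives
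$$u_\lambda(z)\ge c\,\EE_ze^{-\zeta_\eta}\inf_{|w|\le2\eta}p(w).$$
The left-hand side stays bounded as $\lambda\to\infty$, and the infimum tends to infinity as $\eta\downarrow0$. Hence $\zeta_\eta\uparrow\infty$ a.s.

Let $\theta>0$. By scaling we may take $\varepsilon=1$. Then $u_\lambda\le C$ on $\RR$, which gives \eqref{up} by the Markov property. Also $u_\lambda\ge c$ on $[-1,1]$, and times after $K$ contribute at most $Ce^{-K}$ to $u_\lambda$. This gives \eqref{low} for large $K$. Finally, \eqref{resolvent} at $\lambda=0$ reads $\PP_z(Z_{T_1}\in H)=\PP(S\in H)$. This is bounded below for $|z|\le1$, and \eqref{sides} follows in the same way.
\end{proof}

For two solutions $Z$ and $Z'$, put $D:=Z-Z'$. Let $\chi_s$ be the indicator that exactly one of $Z_s$ and $Z'_s$ is negative. As long as the solutions have the same driving pair,
\begin{equation}\label{diff}
dD_s=-\operatorname{sgn}(D_{s-})\,\chi_{s-}\,d(X+Y)_s,
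\end{equation}
where $\chi_{s-}$ is computed from $Z_{s-}$ and $Z'_{s-}$. Let $L$ be the generator of $-(X+Y)$. We test \eqref{diff} against a power of $|D|$, as is done for other stable equations in \cite{Fournier}.

\begin{lemma}\label{power}
Let $\theta>0$ and $\phi_\varepsilon(v):=(v^2+\varepsilon^2)^{\theta/2}$. For $v>0$ we have $|L\phi_\varepsilon(v)|\le Cv^{\theta-\alpha}$ uniformly in $\varepsilon$, and $L\phi_\varepsilon(v)\to k\,v^{\theta-\alpha}$ as $\varepsilon\downarrow0$. The constant $k$ is strictly positive if and only if $\rho_X+\rho_Y>2\rho_{X+Y}$.
\end{lemma}

\begin{proof}
The quantity $|\phi_\varepsilon(v+w)-\phi_\varepsilon(v)-w\phi'_\varepsilon(v)|$ is at most $Cv^{\theta-2}w^2$ for $|w|\le v/2$, and at most $|w|^\theta+v^{\theta-1}|w|$ otherwise. This gives the bound and, by dominated convergence, the limit.

Put $m:=\alpha\rho_{X+Y}$. Up to a positive factor, the L\'evy density of $-(X+Y)$ is $\sin(\pi(\alpha-m))\,w^{-1-\alpha}$ for $w>0$ and $\sin(\pi m)\,|w|^{-1-\alpha}$ for $w<0$. With $\beta:=\Gamma(1+\theta)\Gamma(\alpha-\theta)/\Gamma(1+\alpha)$, the beta integral and the reflection formula give
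\begin{align*}
\int_0^\infty\big((1+w)^\theta-1-\theta w\big)\frac{dw}{w^{1+\alpha}}&=\beta\,\frac{\sin\pi\theta}{\sin\pi\alpha},\\
\int_0^\infty\big(|1-w|^\theta-1+\theta w\big)\frac{dw}{w^{1+\alpha}}&=\beta\Big(1-\frac{\sin\pi(\alpha-\theta)}{\sin\pi\alpha}\Big).
\end{align*}
So $k$ is a positive multiple of
$$\sin\pi m+\sin\pi(\theta-m)=2\sin(\pi\theta/2)\cos\big(\pi(m-\theta/2)\big).$$
Since $-1/2<m-\theta/2<1$, this is strictly positive exactly when $\theta>2m-1$.
\end{proof}

\subsection{Pathwise Uniqueness}

As in the Brownian argument of \cite{Prokaj}, the main point is to show that a singular integral of the difference is finite.

\begin{proposition}\label{yes}
Assume \eqref{criterion}, and let $z\ne0$ if $\theta\le0$. Then two solutions starting from $z$ with the same driving pair coincide.
\end{proposition}

\begin{proof}
Let $\theta\le0$, and suppose that $\sigma:=\inf\{s:Z_s\ne Z'_s\}$ is finite. The equation gives $Z_\sigma=Z'_\sigma$, and this value is nonzero by Lemma \ref{occ}. Both solutions then follow the same driving process for some time after $\sigma$, a contradiction. From now on $\theta>0$, so that $k\le0$.
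\medskip

\noindent\emph{Step 1.} We claim that there are $\eta,c>0$ with the following property. For every pair of solutions with the same driving processes, $\chi_0=1$ and $\varepsilon\le|D_0|\le2\varepsilon$, and for every $\lambda\ge1/(\eta\varepsilon)$,
\begin{equation}\label{claim}
\EE\int_0^{3\varepsilon^\alpha}\big(h_\lambda(Z_s)+h_\lambda(Z'_s)\big)\one_{\{\varepsilon/2\le|D_s|\le4\varepsilon\}}ds\ge c\varepsilon^\theta .
\end{equation}
By scaling and symmetry, take $\varepsilon=1$ and $Z_0\ge0>Z'_0$. Let $\eta\le1/4$ satisfy $K\eta^\alpha\le1$, and let $\tau$ be the first time that $|Z|\wedge|Z'|\le\eta$. A L\'evy process of unbounded variation stays in any neighbourhood of zero, for any given time, with positive probability (\cite{AD}, Proposition 1.1). Hence the event
$$\big\{|X_s+s|<\eta/3\ \text{ and }\ |Y_s-s|<\eta/3\ \text{ for all }s\le2\big\}$$
has positive probability. On it no jump before time $2$ can cross $[-\eta,\eta]$, so $Z=Z_0-Y$ and $Z'=Z'_0+X$ on $[0,\tau\wedge2]$. As $Z_0\le2$, it follows that $\tau\le2$ and $|D_\tau-D_0|\le1/4$. These last two inequalities therefore hold with a probability bounded below in terms of $\eta$.

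Condition on the past at $\tau$, on the event that they hold. Let $\sigma$ be the first time after $\tau$ at which $|D-D_\tau|>1/4$. By \eqref{BDG}, the conditional probability of $\{\sigma\le\tau+K\eta^\alpha\}$ is at most $C\eta$. Consider the solution that lies in $[-\eta,\eta]$ at time $\tau$. By \eqref{low} at $\tau$ and \eqref{up} at $\sigma$, its integral of $h_\lambda$ over $[\tau,\sigma\wedge(\tau+K\eta^\alpha))$ has conditional mean at least $(c-C\eta)\eta^\theta$. On this interval $1/2\le D\le4$. Fixing a small $\eta$ proves \eqref{claim}.
\medskip

\noindent\emph{Step 2.} Apply \eqref{claim} conditionally at each time $s\le t$, and integrate over $s$. For $\varepsilon\le1$ this gives
$$\varepsilon^{\theta-\alpha}\,\EE\int_0^t\chi_s\one_{\{\varepsilon\le|D_s|\le2\varepsilon\}}ds\le C\,\EE\int_0^{t+3}\big(h_\lambda(Z_s)+h_\lambda(Z'_s)\big)\one_{\{\varepsilon/2\le|D_s|\le4\varepsilon\}}ds .$$
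Sum over $\varepsilon=1,2^{-1},\dots,2^{-n}$, with $\lambda=2^n/\eta$. The intervals $[\varepsilon/2,4\varepsilon]$ overlap at most four times, so \eqref{up} bounds the sum by $C(t+3)$. Letting $n\to\infty$, and noting that $\chi_s=1$ implies $D_s\neq0$, we obtain
\begin{equation}\label{finite}
\EE\int_0^t\chi_s|D_s|^{\theta-\alpha}ds<\infty .
\end{equation}
By \eqref{diff} and It\^o's formula,
$$\EE\phi_\varepsilon(D_t)=\varepsilon^\theta+\EE\int_0^t\chi_s\,L\phi_\varepsilon(|D_s|)\,ds .$$
Lemma \ref{power} and \eqref{finite} allow us to let $\varepsilon\downarrow0$. We find $\EE|D_t|^\theta=k\,\EE\int_0^t\chi_s|D_s|^{\theta-\alpha}ds\le0$, and so $D=0$.
\end{proof}

\subsection{Absence of Strong Solutions}

We show that resampling the noise on a very small set of times changes the solution by a macroscopic amount. Testing strong solvability with nearly identical noises is an idea of Tsirelson; see \cite{Warren} for its use with sticky Brownian motion. Different stable equations without pathwise uniqueness are constructed in \cite{BBC}.

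\begin{proposition}\label{no}
If \eqref{criterion} fails, then \eqref{SDE} has no strong solution, for any $z\in\RR$.
\end{proposition}

\begin{proof}
Now $\theta>0$ and $k>0$. Suppose that $Z=F(W)$ is a strong solution, where $W:=(X,Y)$ and $F$ is Borel and non-anticipating. Put $t_0:=K(|z|\vee1)^\alpha$ and $t:=t_0+1$. Let $\delta\in(0,1)$. The constants below do not depend on $\delta$ or $\lambda$.
\medskip

\noindent\emph{Step 1: the coupling.} Let $W^\circ$ be an independent copy of $W$. We build $W'$ and $Z':=F(W')$ by alternating two kinds of periods, starting with a resampling period.
\begin{itemize}
\item In a \emph{resampling period}, $W'$ has the increments of $W^\circ$. The period ends when $|D|\ge2\delta$.
\item In a \emph{common period}, $W'$ has the increments of $W$. The period ends when $|D|\le\delta$.
\end{itemize}
Since $F$ is non-anticipating, the switching times are defined inductively and are stopping times. Should they accumulate, let $W'$ follow $W$ afterwards. Then $W'$ is a L\'evy process with the law of $W$ in the joint filtration, and $Z'$ solves \eqref{SDE} driven by $W'$. In particular $D$ is c\`adl\`ag, so the switching times do not in fact accumulate.

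In a resampling period $Z$ and $Z'$ have no common jumps. The period therefore ends, at the latest, at the first jump of $Z$ of modulus greater than $4\delta$. Such jumps arrive at a rate of at least $c\delta^{-\alpha}$ in both regimes. Given the past at its start, the length $\Lambda$ of a resampling period thus satisfies
\begin{equation}\label{tail}
\PP(\Lambda>s\delta^\alpha)\le e^{-cs},\qquad s\ge0.
\end{equation}
Let $n$ be the number of resampling periods completed by time $t$, and let $R$ be the total resampling time in $[0,t]$. By \eqref{tail}, $\EE R\le C\delta^\alpha(\EE n+1)$.
\medskip

\noindent\emph{Step 2: the solutions stay close.} Each completed resampling period increases $|D|^\theta$ by at least $(2^\theta-1)\delta^\theta$. An unfinished one decreases it by at most $\delta^\theta$. In common periods $|D|>\delta$ and \eqref{diff} holds. Apply It\^o's formula to $\phi_\varepsilon(D)$ over the common periods, add the increments over the other periods, and let $\varepsilon\downarrow0$. By Lemma \ref{power},
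$$k\,\EE\int_0^t\one_{\{s\text{ common}\}}\chi_s|D_s|^{\theta-\alpha}ds+(2^\theta-1)\delta^\theta\,\EE n\le\EE|D_t|^\theta+\delta^\theta .$$
Since $k>0$, this and the bound on $\EE R$ give
\begin{equation}\label{Xi}
\Xi:=\EE\int_0^t\chi_s(|D_s|\vee\delta)^{\theta-\alpha}ds+\delta^\theta(\EE n+1)\le C\big(\EE|D_t|^\theta+\delta^\theta\big).
\end{equation}
The right-hand side is bounded, by \eqref{BDG}. Hence $\EE R\le C\delta^{\alpha-\theta}\to0$ as $\delta\downarrow0$. Treating small and large jumps separately, we get
$$\EE\sup_{s\le t}|W_s-W'_s|\le C\big((\EE R)^{1/2}+\EE R\big)\to0 .$$
Now $Z_t$ is a Borel function of the path of $W$ on $[0,t]$. It can be approximated in probability by continuous functions of that path. The same approximations serve for $Z'_t$, because $W'$ has the law of $W$. Thus $D_t\to0$ in probability, and by \eqref{BDG} with $q>1$ also in $L^1$. In view of \eqref{Xi},
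\begin{equation}\label{small}
\Xi+\EE|D_t|\to0\qquad\text{as }\delta\downarrow0 .
\end{equation}

\noindent\emph{Step 3: the contradiction.} By \eqref{low}, $\EE\int_0^{t_0}h_\lambda(Z_s)ds\ge c$ for all $\lambda\ge1$. We split this integral according to the size of $D_s$.

The times at which $|D|\le\delta$ lie in resampling periods. Cut each such period into blocks of length $\delta^\alpha$. By \eqref{up} and \eqref{tail}, a period contributes at most $C\delta^\theta$ in conditional mean when $\lambda\ge1/\delta$. So these times contribute at most $C\delta^\theta(\EE n+1)$.

For the times at which $|D|\ge1$, apply \eqref{up} at the first such time. They contribute at most $C\,\PP(\sup_{s\le t}|D_s|\ge1)$, which is at most $C\,\EE|D_t|$ because $D$ is a martingale.

Finally, let $\varepsilon=2^j\delta<1$, with $j\ge0$ an integer, and let $\eta\le1/4$ satisfy $K\eta^\alpha\le1$. Let $\sigma_1$ be the first time at which $|Z|\le\eta\varepsilon$ and $\varepsilon\le|D|\le2\varepsilon$. Let $\sigma_{i+1}$ be the first such time from $\sigma_i+\varepsilon^\alpha$ on, and put $n_\varepsilon:=\#\{i:\sigma_i\le t_0\}$. Since $h_\lambda\to0$ uniformly outside $[-\eta\varepsilon,\eta\varepsilon]$, estimate \eqref{up} gives
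\begin{equation}\label{cyc1}
\limsup_{\lambda\to\infty}\EE\int_0^{t_0}h_\lambda(Z_s)\one_{\{\varepsilon\le|D_s|\le2\varepsilon\}}ds\le C\varepsilon^\theta\,\EE n_\varepsilon .
\end{equation}
At time $\sigma_i$ we have $|Z'|\ge3\varepsilon/4$. Consider the next $K(\eta\varepsilon)^\alpha$ units of time. By \eqref{sides}, $Z$ spends an expected time of at least $c(\eta\varepsilon)^\alpha$ in the half-line not containing $Z'_{\sigma_i}$. By \eqref{BDG}, with probability at least $1-C\eta$ neither solution moves by more than $\varepsilon/4$. Fixing a small $\eta$ and summing over $i$, we get
\begin{equation}\label{cyc2}
\EE\int_0^t\chi_s\one_{\{\varepsilon/2\le|D_s|\le4\varepsilon\}}ds\ge c\varepsilon^\alpha\,\EE n_\varepsilon .
\end{equation}
Combine \eqref{cyc1} and \eqref{cyc2}, and sum over the finitely many $j$. In the limit $\lambda\to\infty$, the times at which $\delta<|D|<1$ contribute at most $C\,\EE\int_0^t\chi_s(|D_s|\vee\delta)^{\theta-\alpha}ds$.

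Altogether $c\le C(\Xi+\EE|D_t|)$ for every $\delta$. This contradicts \eqref{small}.
\end{proof}

\begin{corollary}
Let $z\in\RR$, and let $X$ and $Y$ be stable as above.
\begin{enumerate}
\item If $X$ and $Y$ are both symmetric, or if $X$ and $-Y$ have the same law, then \eqref{SDE} has a pathwise unique strong solution.
\item Let $X$ and $-Y$ be spectrally negative, with L\'evy densities $c_{\rm low}|w|^{-1-\alpha}$ and $c_{\rm up}|w|^{-1-\alpha}$ on $w<0$. Then a strong solution exists if and only if $c_{\rm low}\ge c_{\rm up}$.
\end{enumerate}
\end{corollary}

\begin{proof}
In all these cases $\rho_X+\rho_Y=1>1/\alpha$, so \eqref{criterion} reads $\rho_{X+Y}\ge1/2$. In the first statement $X+Y$ is symmetric. In the second, with $m=\alpha\rho_{X+Y}$, the difference $c_{\rm low}-c_{\rm up}$ is a positive multiple of
$$\sin\pi(\alpha-m)-\sin\pi m=2\cos(\pi\alpha/2)\sin\pi(\alpha/2-m).$$
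This is nonnegative exactly when $m\ge\alpha/2$.
\end{proof}

\end{document}
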